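\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb R}
\newcommand{\wt}{\widetilde}

\title{Identifiability of Deep Attention with Continuous Normalizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the function computed by a deep, unmasked, single-head attention network generically determines its effective parameters for every positive injective normalizer that is continuous near zero. This proves the continuous case of the Henry--Marchetti--Kohn conjecture, at every depth and for every token count $n\ge2$. Konda had proved the real-analytic case. We also drop injectivity. For continuous normalizers of bounded variation with nonconstant germ at zero, the only generic ambiguity is the sign of a score under an even normalizer, provided $n\ge2D+1$ at depth $D$. Seven tokens suffice at all depths when the layers share one normalizer. When the score forms are indefinite, the function also determines the depth and, up to rescaling, the germs of the normalizers. Finally, we construct a smooth normalizer for which identification from two tokens fails on an open set of parameters.
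\end{abstract}

\tableofcontents

\section{Introduction}

When two neural networks compute the same function, one would like to conclude that their weights agree apart from a short list of symmetries. In a stack of attention layers, the evident symmetries are absorbed by the \emph{effective} parameters, which consist of one score matrix per layer and the product of the value maps \citep{henry2025}. Each layer also has a \emph{normalizer}, the positive function that turns scores into weights. We ask how much must be assumed about this function in order to identify the parameters.

Many simple normalizers are not analytic. Examples include piecewise linear approximations of the exponential, $1+\operatorname{elu}$, and $1+\operatorname{ReLU}$. Moreover, an observer who sees only inputs and outputs may know neither the normalizers nor the depth.

Henry, Marchetti, and Kohn conjectured that generic effective fibers are singletons for every positive injective normalizer \citep[Conjecture~3.10]{henry2025}. Konda proved this for real-analytic normalizers and left the nonanalytic class open \citep[Theorem~1]{konda2026}. Amarel et al.\ concurrently announced the softmax case, together with a Borel normalizer for which identification fails \citep{amarel2026}. Our main result shows that continuity near zero is enough. Theorem~\ref{thm:main} also covers noninjective normalizers of bounded variation, and it contains Konda's theorem as a special case.

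We then examine the remaining assumptions. Theorem~\ref{thm:unknown} shows that the normalizers and the depth need not be known in advance. Theorem~\ref{thm:counter} shows that with two tokens, the word ``analytic'' in Konda's theorem cannot simply be replaced by ``smooth''. Thus a condition on the shape of the normalizers or on the token count is necessary.

The analytic proof separates the layers by their orders of vanishing. Here there are no such orders, so we remove the layers one at a time. To recover the first layer, we sum small increments of the output mean along rays, and bounded variation controls the total error from the later layers. To remove it, we show that it reaches all small inputs of the kind needed for the next step. This follows from Borsuk's theorem, because an attention layer is an odd map.

\section{Continuous normalizers and identification}\label{sec:model}

Let $D\ge1$ be the depth and $n\ge2$ the number of tokens $x_1,\ldots,x_n\in\R^d$. A \emph{normalizer} is a function $\phi$ that is positive and continuous on a neighborhood of zero, scaled so that $\phi(0)=1$. We always write $h=\log\phi$. For $M\in\R^{d\times d}$ and $L\in\R^{p\times d}$, the layers and the network are
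\begin{equation}
S^\phi_M(X)_j=\frac{\sum_{l}\phi(x_j^\top Mx_l)\,x_l}{\sum_{l}\phi(x_j^\top Mx_l)},
\qquad
F_\eta=L\,S^{\phi_D}_{M_D}\circ\cdots\circ S^{\phi_1}_{M_1},
\end{equation}
where $\eta=(L,M_1,\ldots,M_D)$. A network with query, key, and value matrices $Q_i,K_i,V_i$ has this form, with $P_0=I$, $P_i=V_i\cdots V_1$, $M_i=P_{i-1}^\top Q_iK_i^\top P_{i-1}$, and $L=P_D$ \citep{henry2025}. We put $q_M(x)=x^\top Mx$, so that $q_M\not\equiv0$ exactly when $\sym M=(M+M^\top)/2$ is nonzero.

Each layer keeps its tokens in their convex hull, so $F_\eta$ is defined near $X=0$. Following \citep{konda2026}, let $\mathcal R(\eta)$ be its germ there. Networks that agree on all inputs have the same germ, so identification from $\mathcal R(\eta)$ implies identification from the whole function.

We call $\phi$ \emph{admissible} if it has bounded variation on some neighborhood of zero and is constant on no neighborhood of zero. We call it \emph{nonflat} if it is $C^\infty$ near zero and $\phi^{(\ell)}(0)\ne0$ for some $\ell\ge1$. The words injective, monotone, and even refer to a small neighborhood of zero. Nonflat normalizers are admissible. So are injective normalizers, since they are strictly monotone. Let $\Gamma_\phi=\{1,-1\}$ if $\phi$ is even, and $\Gamma_\phi=\{1\}$ otherwise.

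\begin{theorem}[Identification without analyticity]\label{thm:main}
Let $n\ge2$, let $\phi_1,\ldots,\phi_D$ be admissible, and suppose that at least one of the following holds:
\begin{enumerate}[label=(\roman*),nosep]
\item every $\phi_i$ is injective;
\item every $\phi_i$ is nonflat;
\item $n\ge3$, and each $\phi_i$ is monotone, even, or nonflat;
\item $n\ge7$, and $\phi_1=\cdots=\phi_D$;
\item $n\ge2D+1$.
\end{enumerate}
If $L\ne0$ and $\sym M_i\ne0$ for all $i<D$, then
\begin{equation}\label{eq:fiber}
\mathcal R^{-1}(\mathcal R(\eta))=\{L\}\times\prod_{i=1}^D\Gamma_{\phi_i}M_i .
\end{equation}
\end{theorem}

No condition is placed on the competing tuples or on the final score. Nonconstant analytic normalizers are nonflat, so case (ii) contains \citep[Theorem~1]{konda2026}. It also removes the condition $\phi_D'(0)\ne0$ used there to allow an arbitrary $M_D$. Case (i) includes $\phi(s)=\exp(se^{-1/s^2})$, which Konda gave as an obstacle to Taylor methods \citep[Appendix~E.2]{konda2026}. It even includes strictly increasing normalizers whose derivative vanishes almost everywhere.

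\begin{corollary}[The conjecture for continuous normalizers]
Fix any depth, any $n\ge2$, and any positive token and head widths. If the normalizers are positive, injective, and continuous near zero, then the effective fiber is a singleton for all weights $(Q_i,K_i,V_i)_i$ outside a proper algebraic subset.
\end{corollary}

\begin{proof}
Apply case (i), noting that injectivity excludes evenness. The weights violating its hypotheses form an algebraic set. As in \citep[Corollary~A.1]{konda2026}, this set omits the point at which every $Q_i,K_i,V_i$ has upper left entry $1$ and all other entries $0$.
\end{proof}

\subsection{Layer removal without derivatives}\label{sec:pairs}

The proof uses only inputs with two clusters. Choose a \emph{cluster size} $1\le k\le n/2$, and put $\alpha=k/n$, $\beta=1-\alpha$, and $\rho=\beta/\alpha\ge1$. The \emph{pair} $(x,y)$ denotes the input with $k$ copies of $x$ followed by $n-k$ copies of $y$. A layer acts on pairs by
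\begin{equation}\label{eq:pair}
S^\phi_M(x,y)=\bigl(x+\sigma(a)(y-x),\ x+\sigma(b)(y-x)\bigr),
\qquad \sigma(t)=\frac{\beta e^t}{\alpha+\beta e^t},
\end{equation}
where its two \emph{logits} are
\begin{equation}\label{eq:logits}
a=h(x^\top My)-h(x^\top Mx),\qquad b=h(y^\top My)-h(y^\top Mx).
\end{equation}
In particular, for $z\ne0$, every layer preserves the $(d+1)$-dimensional space
\[
\mathcal P_z=\{(x,y):y-x\in\R z\}.
\]

When $y-x$ is small, the mean token after any number of layers is
\[
x+\bigl\{\beta+\alpha\beta(\alpha a+\beta b)+o(|a|+|b|)\bigr\}(y-x),
\]
with $a,b$ the logits of the first layer. Using both orders of the pair thus gives an approximation to $a+b$. On a ray, $a+b$ is the increment $h(q_M(y))-h(q_M(x))$, and summing these increments recovers $h\circ q_M$. Averaging over dilations of a transverse pair then recovers the skew part of $M$. Appendix~\ref{app:first} carries this out.

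To repeat the argument, we need the recovered layers to map neighborhoods of zero in $\mathcal P_z$ onto neighborhoods of zero. Borsuk's theorem gives this unless a layer sends a nontrivial continuum through zero to zero. We call this obstruction a \emph{resonance} at the ratio $\rho$. Appendix~\ref{app:open} shows that a monotone normalizer has no resonant ratio, and that any admissible normalizer has at most one. The token counts in cases (iii)--(v) let us choose a ratio that works for all layers at once. Case (ii) uses a local version of the argument. Appendix~\ref{app:proofs} completes the induction.

\section{Recovery of normalizers and depth}

If the normalizer is unknown, replacing $(M,\phi)$ by $(\lambda M,\phi(\cdot/\lambda))$ leaves the layer unchanged. For indefinite score forms, this is the only freedom.

\begin{theorem}[Unknown normalizers and depth]\label{thm:unknown}
Assume the hypotheses of Theorem~\ref{thm:main}, and suppose that every $q_{M_i}$ takes both signs. Consider a second network of any depth $\wt D\ge1$, with any parameters $\wt L,\wt M_i$ and any normalizers $\wt\phi_i$, not necessarily admissible. The two networks have the same germ at zero if and only if $\wt D=D$, $\wt L=L$, and there are $\lambda_i\ne0$ such that
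\[
\wt M_i=\lambda_iM_i,\qquad \wt\phi_i(\lambda_is)=\phi_i(s)\quad\text{for all small }s
\qquad(1\le i\le D).
\]
If all normalizers of both networks are real analytic, it suffices to assume $\sym M_i\ne0$ for every $i$ in place of indefiniteness.
\end{theorem}

Indefiniteness is generic when all token widths equal $d$ and all head widths are positive and less than $d$. Indeed, $\ker M_i$ and $\ker M_i^\top$ are then generically different subspaces of the same dimension. If $Mx=0$ and $x^\top My\ne0$, then $q_M(x+ty)=t\,x^\top My+t^2q_M(y)$ changes sign at $t=0$. The proof of Theorem~\ref{thm:unknown} is in Appendix~\ref{app:proofs}.

\section{Score erasure by a smooth normalizer}

With two tokens, the only available ratio is $\rho=1$. Every even normalizer is resonant there, since it sends $(x,-x)$ to zero. This resonance can destroy identification. Below, $\|\cdot\|$ is the operator norm.

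\begin{theorem}[Smooth failure with two tokens]\label{thm:counter}
There is an even $C^\infty$ normalizer on $\R$, with $\phi(s)>1$ for all $s\ne0$, that has the following property. Let $n=2$, $d\ge1$, $D\ge3$, and $\phi_1=\cdots=\phi_D=\phi$. On the open set of parameters where
\[
\|M_1-I\|<\tfrac1{10},\qquad\|M_2-I\|<\tfrac1{10},\qquad\|\tfrac14M_3-I\|<\tfrac1{10},
\]
the entire function $F_\eta$ is independent of $M_3,\ldots,M_D$.
\end{theorem}

Thus nonflatness cannot be weakened to smoothness in case (ii), and cases (iii)--(v) do not extend to $n=2$. By case (iii), the same networks satisfy \eqref{eq:fiber} as soon as a third token is added, provided $L\ne0$ and $\sym M_i\neq0$ for $i<D$. The construction is in Appendix~\ref{app:counter}.

\section{Related work}

For feed-forward networks, the recovery of weights from the function goes back to Sussmann \citep{sussmann1992} and Fefferman \citep{fefferman1994}. Vla\v ci\'c and B\"olcskei study how the answer depends on the activation \citep{vlacic2021}.

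For attention, Henry, Marchetti, and Kohn determine the generic fibers without normalization and prove their conjecture for one normalized layer \citep{henry2025}. The closest work to ours is Konda's \citep{konda2026}. From it we take the recovery of $L$ on inputs with equal tokens, the use of inputs on a line, and the idea of reading successive layers from the output mean. The coefficient $\mathsf K$ in Lemma~\ref{lem:nonflat} is its contrast signature. The underlying contraction of tokens was studied by Dong, Cordonnier, and Loukas \citep{dong2021}. Our variation estimates replace the extraction of Taylor coefficients, and our openness results replace cancellation of analytic germs. We know the announcement of Amarel et al.\ \citep{amarel2026} only through the account in \citep[Section~2]{konda2026b}, and our proofs do not use it. Other work keeps softmax and enlarges the architecture, to several heads \citep{tran2025,henry2026} or to full decoders \citep{konda2026b}.

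Several cases are not settled here. We do not know whether three tokens suffice for all admissible normalizers. We do not treat monotone normalizers whose jumps accumulate at or occur at zero, or continuous normalizers of unbounded variation. Finally, Theorem~\ref{thm:unknown} leaves open the case of semidefinite score forms with unknown nonanalytic normalizers.

\appendix

\section{Recovery of the first layer}\label{app:first}

A \emph{stack} is a composition of layers, without the map $L$. In this appendix, $G$ and $\wt G$ are nonempty stacks with first layers $S^\phi_M$ and $S^{\wt\phi}_{\wt M}$. We write $q=q_M$ and $\wt q=q_{\wt M}$, and we write $a,b$ and $\wt a,\wt b$ for the logits of these two layers. All tokens lie in a small closed ball on which every layer is defined. A statement holds for \emph{generic} $z$ if it holds off the zero set of a nonzero polynomial.

We use the following \emph{dilation principle}. Let $f$ be continuous on an interval $I\ni0$, with $f(0)=0$. If $|\gamma|<1$, $\gamma I\subset I$, and $f(\gamma s)=f(s)$ on $I$, then $f=0$ on $I$. Indeed, $f(s)=f(\gamma^js)\to0$.

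We say that $G$ and $\wt G$ \emph{agree along $z$} if there are a cluster size, an open cone $\Omega\ni z$, and $\delta>0$ such that, for every $m\in\Omega$ with $0<|m|<\delta$, they coincide on a neighborhood of $(m,m)$ in $\mathcal P_z$. This holds in particular if they coincide on a neighborhood of $0$ in $\mathcal P_z$. If they do so for a cluster size with $\rho>1$, we say that they \emph{agree strongly along $z$}.

\subsection{Comparison of logits}

Run both stacks on $(x,y)$ and on $(y,x)$. Let $\epsilon=\epsilon(x,y)$ be the largest absolute value of a second-layer logit in these four runs, with a missing second layer contributing zero. Put $\Lambda=|a|+|b|+|\wt a|+|\wt b|$. All intermediate tokens lie on the segment $[x,y]$, so uniform continuity gives
\begin{equation}\label{eq:small}
\epsilon+\Lambda\to0\quad\text{uniformly as }|y-x|\to0 .
\end{equation}

\begin{lemma}[Logit comparison]\label{lem:compare}
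There are $c,C>0$, depending only on $\alpha$, with the following property. If $x\ne y$ and the stacks coincide at $(x,y)$ and at $(y,x)$, then
\begin{equation}\label{eq:weak}
|\alpha(a-\wt a)+\beta(b-\wt b)|+|\beta(a-\wt a)+\alpha(b-\wt b)|\le C(\epsilon+\Lambda)\Lambda .
\end{equation}
If in addition $\rho>1$ and $\epsilon+\Lambda\le c$, then
\begin{equation}\label{eq:strong}
|a-\wt a|+|b-\wt b|\le C\epsilon\,|a-b| .
\end{equation}
\end{lemma}

\begin{proof}
We have $\sigma(0)=\beta$, $\sigma'(0)=\alpha\beta$, and $0<\sigma'<1$, and $\sigma''$ is bounded. Let $(x',y')=S^\phi_M(x,y)$. By \eqref{eq:pair}, the second layer of $G$ puts both clusters in the segment
\[
\{x'+\theta(y'-x'):|\theta-\beta|\le\epsilon\}.
\]
All later tokens, and hence the output mean, stay in this segment. If there is no second layer, the mean is the point with $\theta=\beta$. The output mean is therefore
\[
x+\bigl\{\alpha\sigma(a)+\beta\sigma(b)+(\theta-\beta)(\sigma(b)-\sigma(a))\bigr\}(y-x),
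\qquad|\theta-\beta|\le\epsilon .
\]
Equating the means of the two stacks gives
\[
\bigl|\alpha(\sigma(a)-\sigma(\wt a))+\beta(\sigma(b)-\sigma(\wt b))\bigr|\le\epsilon\,(|a-b|+|\wt a-\wt b|).
\]
Exchanging $x$ and $y$ replaces $(a,b)$ by $(-b,-a)$. Applying the mean value theorem for both orders, we obtain
\[
\left\|\left[\alpha\beta\begin{pmatrix}\alpha&\beta\\\beta&\alpha\end{pmatrix}+O(\Lambda)\right]
\begin{pmatrix}a-\wt a\\ b-\wt b\end{pmatrix}\right\|_\infty
\le\epsilon\,(|a-b|+|\wt a-\wt b|).
\]
This implies \eqref{eq:weak}. If $\alpha\ne\beta$ and $\Lambda$ is small, the matrix in brackets has a bounded inverse. Now use $|\wt a-\wt b|\le|a-b|+|a-\wt a|+|b-\wt b|$. For small $\epsilon$, the last two terms are absorbed on the left, which gives \eqref{eq:strong}.
\end{proof}

\subsection{Summation along a ray}

\begin{lemma}[Ray identity]\label{lem:ray}
If $\phi$ is admissible and the stacks agree along $z$, then $h(s\,q(z))=\wt h(s\,\wt q(z))$ for all small $s\ge0$.
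\end{lemma}

\begin{proof}
Put $H(u)=h(e^{2u}q(z))$, $\wt H(u)=\wt h(e^{2u}\wt q(z))$, and $\Delta=H-\wt H$. Work on a half-line $u\le u_0$ on which $e^u|z|<\delta$ and $H$ has finite total variation $V$. The pair $(e^uz,e^vz)$ has logits
\[
a=H\bigl(\tfrac{u+v}2\bigr)-H(u),\qquad b=H(v)-H\bigl(\tfrac{u+v}2\bigr).
\]
The two linear forms in \eqref{eq:weak} therefore sum to $\Delta(v)-\Delta(u)$. Write $\osc_I$ for maximum minus minimum on an interval $I$. If $u,v\in I$, then $\Lambda\le2(\osc_IH+\osc_I\wt H)$.

Fix a compact interval $J$ in the half-line and $0<\gamma<1/2$. By compactness, the stacks coincide on all these pairs with $u,v\in J$ and $|u-v|$ small enough. By \eqref{eq:small} and \eqref{eq:weak}, every sufficiently short closed interval $I\subset J$ satisfies
\[
\osc_I\Delta\le\gamma(\osc_IH+\osc_I\wt H)\le\gamma(2\osc_IH+\osc_I\Delta).
\]
Hence $\osc_I\Delta\le4\gamma\osc_IH$. Summing over a fine partition of $J$ gives $\osc_J\Delta\le4\gamma V$. Since $\gamma$ and $J$ are arbitrary, $\Delta$ is constant. It tends to zero at $-\infty$, so it vanishes.
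\end{proof}

\subsection{Averaging over dilations}

We call the layer $S^\phi_M$ \emph{active} if $h\circ q$ does not vanish identically on any neighborhood of $0\in\R^d$. For admissible $\phi$, this holds whenever $q$ takes both signs. For injective or nonflat $\phi$, it holds whenever $q\not\equiv0$.

\begin{proposition}[Recovery up to scale]\label{prop:scale}
Suppose that $\phi$ is admissible, $S^\phi_M$ is active, and the stacks agree along generic $z$. Then there is $\lambda\ne0$ such that $\wt M=\lambda M$ and $\wt h(\lambda s)=h(s)$ for all small $s$ in the range of $q$.
\end{proposition}

\begin{proof}
Choose a sign $\varsigma$ taken by $q$ such that $h$ is nonzero at arbitrarily small arguments of sign $\varsigma$. Let $U$ be the nonempty open set of generic $z$ with $\varsigma q(z)>0$, and put $\lambda(z)=\wt q(z)/q(z)$ on $U$. Lemma~\ref{lem:ray} gives $h(s)=\wt h(\lambda(z)s)$ for small $s$ of sign $\varsigma$. Thus $\lambda(z)\ne0$. Moreover, $\lambda$ takes at most one value of each sign. Otherwise the dilation principle, applied to $\wt h$, would make $h$ vanish near zero on the side $\varsigma$. The continuous function $\lambda$ is therefore locally constant, and $\wt q=\lambda q$ as polynomials for a constant $\lambda\ne0$. Applying Lemma~\ref{lem:ray} for each sign taken by $q$ proves the assertion about $\wt h$.

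Replace $(\wt M,\wt h)$ by $(\wt M/\lambda,\wt h(\lambda\,\cdot))$, which does not change the layer. Now $\wt h=h$ near zero on the side $\varsigma$, and $N=M-\wt M$ is skew. It remains to prove $N=0$.

Fix $z\in U$, with its cone $\Omega$. Take a small $m\in\Omega$ such that $s_0=q(m)$ has sign $\varsigma$ and $h(s_0)\ne0$. These $m$ form a nonempty open set. Fix $0<r_0<1$ and consider the pairs $(rx,ry)$ with
\[
x=m,\qquad y=m+tz,\qquad r_0\le r\le1 .
\]
For small $t$, compactness shows that the stacks coincide on all of them, in both orders. For $s',s''$ near $s_0$, we have
\begin{align}
\int_{r_0}^1\bigl\{h(r^2s')-h(r^2s'')\bigr\}\frac{2\,dr}r&=\int_{s''}^{s'}\bigl\{h(s)-h(r_0^2s)\bigr\}\frac{ds}s,\label{eq:frullani}\\
\int_{r_0}^1\bigl|h(r^2s')-h(r^2s'')\bigr|\frac{2\,dr}r&\le V\,\bigl|\log(s'/s'')\bigr|,\label{eq:translate}
\end{align}
where $V$ bounds the variation of $h$ near zero. The first formula is the change of variables used for Frullani's integral. The second is the $L^1$ bound for translates of a function of bounded variation, in the variable $\log r^2$.

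Each of the four logits has the form $h(r^2s')-h(r^2s'')$, with $s',s''=s_0+O(t)$ independent of $r$. By \eqref{eq:small} and \eqref{eq:translate}, the right side of \eqref{eq:weak} has integral $o(t)$ against $2\,dr/r$. On the left side,
\[
a-\wt a=h(r^2x^\top My)-h(r^2x^\top\wt My),\qquad
b-\wt b=h(r^2y^\top\wt Mx)-h(r^2y^\top Mx).
\]
In both expressions, $s'-s''=t\,m^\top Nz$. By \eqref{eq:frullani}, each has integral
\[
t\,m^\top Nz\;\frac{h(s_0)-h(r_0^2s_0)}{s_0}+o(t).
\]
Since $\alpha+\beta=1$, dividing by $t$ and letting $t\to0$ gives $\{h(s_0)-h(r_0^2s_0)\}\,m^\top Nz=0$. Letting $r_0\to0$ gives $m^\top Nz=0$. Varying $m$ yields $Nz=0$, and varying $z\in U$ yields $N=0$.
\end{proof}

\subsection{A known normalizer}

\begin{proposition}[Recovery up to the even sign]\label{prop:known}
Suppose that all normalizers of both stacks are admissible, $\wt\phi=\phi$, and $q\not\equiv0$. Then $\wt M\in\Gamma_\phi M$ in each of the following cases:
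\begin{enumerate}[label=(\alph*),nosep]
\item $\phi$ is injective or nonflat, and the stacks agree along generic $z$;
\item the stacks agree strongly along generic $z$.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (a), the layer is active. Proposition~\ref{prop:scale} gives $\wt M=\lambda M$, with $h(\lambda s)=h(s)$ on one side of zero. If $\phi$ is injective, then $\lambda=1$. If it is nonflat, the first nonzero Taylor coefficient gives $|\lambda|=1$, and $\lambda=-1$ forces $h$ to be even. We now prove case (b).

\emph{The symmetric part.} Fix a generic $z$ with $q(z)\ne0$, and put $\lambda=\wt q(z)/q(z)$ and $f(s)=h(s\,q(z))$. Lemma~\ref{lem:ray} gives
\begin{equation}\label{eq:oneside}
f(\lambda s)=f(s)\qquad\text{for small }s\ge0 .
\end{equation}
If $\lambda=-1$, then $h$ is even. Suppose for a contradiction that $\lambda\ne\pm1$. At the pair $(\sqrt s\,z,-\sqrt s\,z)$, we have $a=-b=f(-s)-f(s)$ and $\wt a=f(-\lambda s)-f(s)$. Writing $\epsilon(s)$ for the value of $\epsilon$ there, \eqref{eq:strong} gives
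\begin{equation}\label{eq:otherside}
|f(-\lambda s)-f(-s)|\le2C\epsilon(s)\,|f(s)-f(-s)| .
\end{equation}

We claim that for each $0<\gamma<1$,
\begin{equation}\label{eq:summable}
\sum_{j\ge0}\epsilon(\gamma^js)\to0\qquad(s\downarrow0).
\end{equation}
In each of the four runs defining $\epsilon$, the first layer puts both clusters at $\pm\sqrt s\,(\beta-\alpha+o(1))z$, with a common sign. Let the second layer have score matrix $M_*$ and logarithmic normalizer $h_*$, and put $w=(\beta-\alpha)^2q_{M_*}(z)$. If $w=0$, then $q_{M_*}(z)=0$ because $\alpha\ne\beta$, and its logits vanish. Otherwise its scores are $sw(1+o(1))$, so its logits are bounded by the variation of $h_*$ between $sw/2$ and $2sw$. Along a geometric sequence of values of $s$, these intervals have bounded overlap. The variation of a continuous function of bounded variation over a shrinking neighborhood of zero tends to zero. This proves \eqref{eq:summable}.

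For $s\ge0$, put $g(s)=f(-s)$ and $g^*(s)=\max_{[0,s]}|g|$. If $\lambda\ge0$, then \eqref{eq:oneside} and the dilation principle give $f(s)=0$ for small $s\ge0$. In this case set $\kappa=\lambda$. If $\lambda<0$, then \eqref{eq:oneside} gives $f(s)=g(|\lambda|s)$ and $f(-\lambda s)=g(\lambda^2s)$. In this case set $\kappa=\lambda^2$. In both cases $\kappa\ne1$, and admissibility implies that $g$ does not vanish identically near zero. With $\kappa_+=\max(1,\kappa)$, inequality \eqref{eq:otherside} yields
\[
|g(\kappa s)-g(s)|\le4C\epsilon(s)\,g^*(\kappa_+s).
\]
Put $\gamma=\min(1,\kappa)/\kappa_+<1$ and replace $s$ by $s/\kappa_+$. Then
\[
|g(s)-g(\gamma s)|\le4C\epsilon(s/\kappa_+)\,g^*(s).
\]
Sum this along $s,\gamma s,\gamma^2s,\ldots$, using just one term if $\gamma=0$. By \eqref{eq:summable}, we get $|g(s)|\le g^*(s)/2$ for all small $s$. Hence $g^*\le g^*/2$ near zero, a contradiction.

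Thus $\wt q(z)/q(z)\in\Gamma_\phi$ for generic $z$. This ratio is then locally constant, so $\wt q\in\Gamma_\phi q$. Multiplying $\wt M$ by an element of $\Gamma_\phi$ does not change the layer, and we may assume $\wt q=q$.

\emph{The skew part.} If the layer is active, Proposition~\ref{prop:scale} now gives $\wt M=M$. Otherwise $q$ is semidefinite, and $h$ vanishes near zero on the corresponding side. After changing the signs of $M$, $\wt M$, and the argument of $h$ if necessary, we have $q\ge0$ and $h(s)=0$ for small $s\ge0$.

Write $M=\Sigma+N$ and $\wt M=\Sigma+\wt N$, with $\Sigma$ symmetric and $N,\wt N$ skew, and suppose $N\ne\wt N$. Choose $x,y$ with $q(x)>0$ such that $\nu=x^\top Ny$ and $\wt\nu=x^\top\wt Ny$ differ. By exchanging the stacks and changing the sign of $y$, we may assume $\nu\ge|\wt\nu|$, and so $\nu>\wt\nu$. Adding a multiple of $x$ to $y$ preserves $\nu$ and $\wt\nu$, so we can arrange $\wt\nu<x^\top\Sigma y<\nu$. Then
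\[
x^\top My>0,\qquad y^\top Mx<0,\qquad y^\top\wt Mx>0 .
\]
These inequalities are strict, so we may perturb $y$ to make $y-x$ generic. At the pair $(rx,ry)$ with $r>0$ small, we have $a=\wt b=0$ and $b=-h(r^2y^\top Mx)$. Inequality \eqref{eq:strong} gives $|b|\le C\epsilon|b|$, so $b=0$ for all small $r$. Thus $h$ also vanishes to the left of zero, contradicting admissibility.
\end{proof}

\section{Open prefixes}\label{app:open}

We call a map \emph{open at} one of its fixed points if the image of every neighborhood of that point contains a neighborhood of it. A composition of maps that are open at a common fixed point is open there.

\subsection{Odd maps and resonance}

A ratio $\rho\ge1$ is \emph{resonant} for $\phi$ if every neighborhood of $0\in\R^2$ contains a compact connected set $Y$, with $0\in Y\ne\{0\}$, consisting of solutions of
\begin{equation}\label{eq:zero}
\phi(s^2)s+\rho\,\phi(st)t=0,\qquad\phi(st)s+\rho\,\phi(t^2)t=0 .
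\end{equation}
For a sign $\varsigma$, write $\phi^\varsigma(s)=\phi(\varsigma s)$.

We use Borsuk's theorem in the following form \citep[Theorem~4.1]{deimling1985}. Let $U\subset\R^N$ be bounded and open, with $0\in U=-U$. If $f:\overline U\to\R^N$ is continuous and odd and has no zero on $\partial U$, then its Brouwer degree at $0$ is odd. The degree is the same at nearby targets, so $f(U)$ contains a neighborhood of $0$.

\begin{lemma}[Openness at zero]\label{lem:borsuk}
Suppose $q_M(z)\ne0$ has sign $\varsigma$, and the cluster ratio $\rho$ is not resonant for $\phi^\varsigma$. Then the restriction $S$ of $S^\phi_M$ to $\mathcal P_z$ is open at $0$.
\end{lemma}

\begin{proof}
Rescale $z$ so that $q_M(z)=\varsigma$. The map $S$ is continuous and odd. If $S(x,y)=0$, then $0\in[x,y]$. Hence $(x,y)=(sz,tz)$, where $(s,t)$ solves \eqref{eq:zero} for $\phi^\varsigma$.

Let $\mathbb B$ be any sufficiently small closed ball about $0$ in $\mathcal P_z$, and put $Z=\mathbb B\cap S^{-1}(0)$. By nonresonance, the connected component of $0$ in $Z$ is $\{0\}$. In a compact metric space, a component is the intersection of the clopen sets containing it. By compactness, some clopen subset $Z_0$ of $Z$ therefore contains $0$ and misses $\partial\mathbb B$. Replace $Z_0$ by $Z_0\cap(-Z_0)$.

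Let $U$ be the open $\delta$-neighborhood of $Z_0$, where $\delta>0$ is less than the distance from $Z_0$ to $\partial\mathbb B\cup(Z\setminus Z_0)$. Then $0\in U=-U\subset\mathbb B$, and $S$ has no zero on $\partial U$. By Borsuk's theorem, $S(\mathbb B)$ contains a neighborhood of $0$.
\end{proof}

\subsection{Uniqueness of the resonant ratio}

\begin{proposition}[Resonant ratios]\label{prop:resonance}
An admissible normalizer has at most one resonant ratio. If it is monotone, it has none. If it is even or nonflat, it has none greater than $1$.
\end{proposition}

\begin{proof}
A nonzero solution of \eqref{eq:zero} has $st<0$. Put $u=\log s^2$, $v=\log t^2$, $c=\log\rho$, and
\[
A(u)=u+h(e^u),\qquad B(u)=u+h(-e^u).
\]
Multiplying the two equations by $s$ and $t$, respectively, and taking logarithms gives
\begin{equation}\label{eq:logzero}
A(u)-c=B\bigl(\tfrac{u+v}2\bigr)=A(v)+c .
\end{equation}
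In particular,
\begin{equation}\label{eq:balance}
h(s^2)+h(t^2)=2h(st).
\end{equation}
On a set $Y$ witnessing resonance, connectedness shows that each of $s^2$ and $|st|$ takes all small positive values. Equivalently, each of $u$ and $(u+v)/2$ takes all sufficiently negative values.

\emph{At most one ratio.} Restrict $A$ and $B$ to a half-line $(-\infty,u_0]$ on which $h(\pm e^u)$ has variation at most $V<\infty$. We take the sets $Y$ small enough that $u,v\le u_0$ on them. Let $E$ be the set of values that $A$ takes at least twice. Banach's indicatrix theorem \citep{banach1925} states that the variation of a continuous function $f$ on a compact interval equals $\int\#f^{-1}(\tau)\,d\tau$. On $[u_0-R,u_0]$, the function $A$ has variation at most $R+V$, and its image has length at least $R-V$. The values taken at least twice on this interval thus have measure at most $2V$. Letting $R\to\infty$, we get
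\[
|E|\le2V .
\]

Suppose that $0\le c_1<c_2$ are the logarithms of two resonant ratios. Put $\omega_1=c_2-c_1>0$ and $\omega_2=c_2+c_1>0$. Let $\tau$ be sufficiently negative, and let $A(u)=\tau$. Resonance at $c_2$ gives $v$ with $A(v)=\tau-2c_2$ and $B((u+v)/2)=\tau-c_2$. Resonance at $c_1$ then gives $u',v'$ with $u'+v'=u+v$, $A(u')=\tau-\omega_1$, and $A(v')=\tau-\omega_2$. So there is $\tau_0$ such that for $\tau\le\tau_0$,
\begin{equation}\label{eq:sumset}
\emptyset\ne A^{-1}(\tau)\subset A^{-1}(\tau-\omega_1)+A^{-1}(\tau-\omega_2)-A^{-1}(\tau-\omega_1-\omega_2).
\end{equation}

We first deduce that $E\cap(-\infty,\tau_0]$ is null. Write $\tau_{ij}=\tau-i\omega_1-j\omega_2$ and
\[
W(\tau)=\sum_{i,j\ge0}\frac{\mathbf 1_E(\tau_{ij})}{1+i+j}.
\]
If $\tau\in E$ and $\tau\le\tau_0$, then \eqref{eq:sumset} shows that one of $\tau_{10},\tau_{01},\tau_{11}$ lies in $E$. Iterating gives an infinite sequence of indices with $\tau_{ij}\in E$, along which $i+j$ increases by one or two at each step. Thus $W(\tau)=\infty$. On the other hand, for $R\ge0$ there are $O(1+R)$ indices with $i\omega_1+j\omega_2\in[R,R+1]$, and each has weight $O(1/(1+R))$. For every unit interval $I$, it follows that
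\[
\int_IW(\tau)\,d\tau=\int_E\ \sum_{i,j:\ \xi+i\omega_1+j\omega_2\in I}\frac1{1+i+j}\,d\xi=O(|E|)<\infty .
\]
So $W$ is finite almost everywhere, and $E\cap(-\infty,\tau_0]$ is null.

For almost every $\tau\le\tau_0$, each level $\tau_{ij}$ therefore has a single preimage $\tau_{ij}+e_{ij}$. Since $A(u)-u\to0$ at $-\infty$, we have $e_{ij}\to0$ as $i+j\to\infty$. Inclusion \eqref{eq:sumset} becomes
\[
e_{ij}-e_{i+1,j}=e_{i,j+1}-e_{i+1,j+1}.
\]
The left side is thus independent of $j$, and hence zero. Then $e_{i0}$ is independent of $i$, and hence zero. So $A(\tau)=\tau$ for almost every $\tau\le\tau_0$, and for all such $\tau$ by continuity. This means that $h$ vanishes just to the right of zero. By \eqref{eq:balance}, it also vanishes just to the left, contradicting admissibility.

\emph{Special classes.} If $h$ is monotone, then $h(s^2)$, $h(t^2)$, and $-h(st)$ are all nonnegative or all nonpositive. By \eqref{eq:balance} they all vanish, so resonance would make $h$ zero near the origin. If $\phi$ is even, the line $t=-s$ shows that $\rho=1$ is resonant, and so no other ratio is. Finally, suppose $h$ is nonflat, with first nonzero Taylor term of degree $\ell$. Along nonzero solutions tending to zero, \eqref{eq:zero} gives $s/t\to-\rho$. Dividing \eqref{eq:balance} by $t^{2\ell}$ gives $\rho^{2\ell}+1=2(-\rho)^\ell$ in the limit, and so $\rho=1$.
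\end{proof}

\subsection{Nonflat normalizers}

For case (ii), we need openness even at a resonant ratio. We use the Poincar\'e--Miranda theorem \citep{kulpa1997}: a continuous map from a box in $\R^N$ to $\R^N$ has a zero if, for each $i$, its $i$th coordinate is positive on one of the two $i$th faces and negative on the other.

\begin{lemma}[Openness near equal tokens]\label{lem:nonflat}
Let $\phi$ be nonflat and $q_M(z)\ne0$, and fix any cluster size. For all small nonzero $m$ in an open cone containing $z$, the restriction of $S^\phi_M$ to $\mathcal P_z$ is open at $(m,m)$.
\end{lemma}

\begin{proof}
Write $q=q_M$ and $h(s)=cs^\ell+O(s^{\ell+1})$, with $c\ne0$. The mixed derivative of $h((m+\xi z)^\top M(m+\zeta z))$ at $\xi=\zeta=0$ is Konda's contrast signature
\[
\mathsf K(m)=h'(q(m))\,q(z)+h''(q(m))(z^\top Mm)(m^\top Mz).
\]
As $r\downarrow0$, the function $r^{2-2\ell}\mathsf K(rw)$ converges locally uniformly to a polynomial in $w$. Its value at $w=z$ is $c\ell^2q(z)^\ell\ne0$. Thus $\mathsf K(m)\ne0$ for all small nonzero $m$ in an open cone containing $z$.

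Fix such an $m$, and use coordinates $(x,\tau)$ on $\mathcal P_z$, with $y=x+\tau z$. The layer becomes
\[
(x,\tau)\longmapsto\bigl(x+\sigma(a)\tau z,\ (\sigma(b)-\sigma(a))\tau\bigr).
\]
By \eqref{eq:logits}, $b-a$ is a mixed second difference, so $b-a=\tau^2(\mathsf K(m)+o(1))$ as $(x,\tau)\to(m,0)$. Consider the box $\|x-m\|_\infty\le\delta$, $|\tau|\le\delta/(2\|z\|_\infty)$, with $\delta$ small. After subtracting $(m,0)$, each coordinate of the layer has strictly opposite signs on the two corresponding faces. By compactness, this persists when $(m,0)$ is replaced by any sufficiently close target. The Poincar\'e--Miranda theorem shows that all these targets are attained.
\end{proof}

\section{Identification}\label{app:proofs}

Assume the hypotheses of Theorem~\ref{thm:main}. Let $\Pi_j=S^{\phi_j}_{M_j}\circ\cdots\circ S^{\phi_1}_{M_1}$, with $\Pi_0$ the identity.

\subsection{Cancellation of a prefix}

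\begin{lemma}[Prefix cancellation]\label{lem:cancel}
Let $0\le j<D$, and let $z$ satisfy $|Lz|^2\prod_{i<D}q_{M_i}(z)\ne0$.
\begin{enumerate}[label=(\alph*),nosep]
\item In cases (i) and (iii)--(v), there is a cluster size for which $\Pi_j|_{\mathcal P_z}$ is open at $0$. In cases (iii)--(v), it can be chosen with $\rho>1$. In case (ii), $\Pi_j|_{\mathcal P_z}$ is open at $(m,m)$ for all small nonzero $m$ in an open cone containing $z$.
\item If two stacks satisfy $LG\circ\Pi_j=L\wt G\circ\Pi_j$ near zero, then they agree along $z$. In cases (iii)--(v), they agree strongly along $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Case (ii) follows from Lemma~\ref{lem:nonflat} by intersecting finitely many cones. In the other cases, let $\varsigma_i$ be the sign of $q_{M_i}(z)$. By Lemma~\ref{lem:borsuk}, we need a ratio that is resonant for none of the $\phi_i^{\varsigma_i}$ with $i<D$. We apply Proposition~\ref{prop:resonance}.

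In case (i), no ratio is resonant. In case (iii), take $k=1$, so that $\rho=n-1>1$. In case (iv), there are at most two distinct functions $\phi_i^{\varsigma_i}$, so at most two ratios are excluded, while $k=1,2,3$ give three distinct ratios greater than $1$. In case (v), at most $D-1$ ratios are excluded, while $k=1,\ldots,D$ give $D$ distinct ratios greater than $1$.

(b) By (a), $LG=L\wt G$ on the required neighborhoods in $\mathcal P_z$. On a pair $(x,y)\in\mathcal P_z$, all output tokens of both stacks lie on the line $x+\R z$. Since $Lz\ne0$, the map $L$ is injective on that line.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Multiplying $M_i$ by an element of $\Gamma_{\phi_i}$ preserves the germ of its layer. This gives one inclusion in \eqref{eq:fiber}.

Conversely, let $\mathcal R(\wt\eta)=\mathcal R(\eta)$. Every layer fixes the inputs $(m,\ldots,m)$, so $\wt L=L$. Suppose that $\wt M_i\in\Gamma_{\phi_i}M_i$ for all $i<j$. Both networks then begin with the germ $\Pi_{j-1}$. Let $G$ and $\wt G$ consist of their layers $j,\ldots,D$. By Lemma~\ref{lem:cancel}, these stacks agree along generic $z$, strongly in cases (iii)--(v). If $\sym M_j\ne0$, Proposition~\ref{prop:known} gives $\wt M_j\in\Gamma_{\phi_j}M_j$. The same conclusion follows if $\sym\wt M_j\ne0$, by exchanging the stacks.

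The remaining case is $j=D$, with $M_D$ and $\wt M_D$ both skew. Now $G$ and $\wt G$ are single layers. Since $\sigma$ is injective, $a=\wt a$ at every pair with $x\ne y$ where they coincide. For generic $z$, and for $m$ in a nonempty open set depending on $z$, the pairs $(m,m+tz)$ thus give
\[
h_D(t\,m^\top M_Dz)=h_D(t\,m^\top\wt M_Dz)\qquad\text{for all small real }t .
\]
By the dilation principle, the two coefficients of $t$ have equal absolute values. If they differ, $h_D$ is even. Hence the polynomial
\[
\prod_{\gamma\in\Gamma_{\phi_D}}m^\top(\wt M_D-\gamma M_D)z
\]
vanishes for these $m$ and $z$. It therefore vanishes identically, and so does one of its factors. This completes the induction.\qed

\subsection{Proof of Theorem~\ref{thm:unknown}}

The stated rescalings preserve every layer germ. Conversely, suppose that the two networks have the same germ. As before, $\wt L=L$.

Let $j\le\min(D,\wt D)$, and suppose that the first $j-1$ layers have the same germs. By Lemma~\ref{lem:cancel}, the remaining stacks agree along generic $z$. The layer $S^{\phi_j}_{M_j}$ is active. Proposition~\ref{prop:scale} gives $\wt M_j=\lambda_jM_j$, with $\wt\phi_j(\lambda_js)=\phi_j(s)$ for small $s$ in the range of $q_{M_j}$. If $q_{M_j}$ takes both signs, this range is $\R$. In the analytic case, agreement on one side of zero extends to the other. The $j$th layers thus have the same germ, and the induction continues.

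It remains to compare the depths. Suppose $D\ne\wt D$, and put $j=\min(D,\wt D)$. Then $L\Pi_j=LT\circ\Pi_j$ near zero for a nonempty stack $T$. Choose $z$ with $Lz\ne0$ and all $q_{M_i}(z)\ne0$, and take the cluster size supplied by Lemma~\ref{lem:cancel}(a) for $\Pi_{j-1}$. Each layer multiplies $y-x$ by $\sigma(b)-\sigma(a)\in(-1,1)$. Hence $\Pi_j$ must send every small pair in $\mathcal P_z$ to a pair with equal entries.

In case (ii), this is impossible, since Lemma~\ref{lem:nonflat} makes $\Pi_j|_{\mathcal P_z}$ open at arbitrarily small points $(m,m)$. In the other cases, $\Pi_{j-1}|_{\mathcal P_z}$ is open at $0$, so layer $j$ has $a=b$ on all small pairs in $\mathcal P_z$. The pairs $(0,rz)$ give $h_j(r^2q_{M_j}(z))=0$. The pairs $(rz,-rz)$ then give $h_j(-r^2q_{M_j}(z))=0$. This contradicts admissibility.\qed

\section{The smooth counterexample}\label{app:counter}

We prove Theorem~\ref{thm:counter}. Choose a nonzero smooth function $\chi\ge0$ supported in $[1,2]$, and set
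\[
h(s)=c_0\sum_{j\ge0}e^{-j^2}\int_0^{16^j|s|}\chi(t)\,dt,\qquad\phi=e^h .
\]
Each summand is smooth and even, and its $\ell$th derivative is $O(16^{j\ell}e^{-j^2})$ uniformly in $s$. Thus $h$ is smooth and even. It is positive away from zero. On $(0,\infty)$, its derivative vanishes outside the intervals $I_j=[16^{-j},2\cdot16^{-j}]$. Choose $c_0>0$ so small that $h\le\delta$ and $|sh'(s)|\le\delta$ everywhere, where $\delta=1/500$.

Write an arbitrary input as $(m-z,m+z)$. If $z=0$, every layer fixes it, so assume $z\ne0$. We claim that the first-layer logits satisfy
\[
|a|,\ |b|\le10\,\delta\,|m|/|z| .
\]
If $|m|\ge|z|/10$, this follows from $0\le h\le\delta$. Otherwise, each of the four scores differs from $\pm q_{M_1}(z)$ by at most $1.1\,(2|m||z|+|m|^2)\le2.31\,|m||z|$. Since $q_{M_1}(z)\ge0.9\,|z|^2$, their absolute values are at least $0.66\,|z|^2$ and differ from one another by at most $4.62\,|m||z|$. Evenness and the bound on $sh'(s)$ give $|a|,|b|\le7\delta|m|/|z|$, proving the claim.

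The first layer returns $m+\tanh(a/2)z$ and $m+\tanh(b/2)z$. Both lie in the closed ball of radius $|m|/100$ about $m$, and so do all later tokens. If $m=0$, the output is zero, so assume $m\ne0$. For $\xi,\zeta$ in this ball and $\|N-I\|<1/10$, we have
\[
0.8\,|m|^2\le\xi^\top N\zeta\le1.2\,|m|^2 .
\]

There are two cases. If $[0.8\,|m|^2,1.2\,|m|^2]$ meets no $I_j$, then $h$ is constant on it. The second layer then averages uniformly, and the later layers fix its output. Otherwise, $5/6\le16^j|m|^2\le5/2$ for some $j\ge0$. Taking $N=M_3/4$, we see that all third-layer scores lie in $16^{-j}[8/3,12]$, where $h$ is constant. The third layer then averages uniformly, and the later layers fix its output.

In both cases, each output token equals $L$ applied to the mean of the tokens $S^\phi_{M_2}\circ S^\phi_{M_1}(X)$. This expression does not involve $M_3,\ldots,M_D$.\qed

\end{document}
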